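# Testing of Samplers for Every Boolean Constraint Language

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constrained sampler is usually tested by adding constraints to its input and examining the conditional samples it returns. A sampler built for a fragment such as Horn, 2-CNF or XOR accepts only constraints from that fragment. For weighted distributions, the cost of existing sampler testers grows with the number $n$ of variables or with the tilt, the ratio of the largest to the smallest non-zero probability. We determine for which fragments such growth is necessary. For every Boolean constraint language, the number of samples needed is exponential, polynomial, polylogarithmic or constant in $n$, and Schaefer's classes decide which case holds. The classification rests on two new algorithms, both for arbitrary weights. For CNF and XOR samplers, we estimate the $\ell_1$ distance to the target within $\zeta$ from $O(1/\zeta^4)$ samples, in polynomial time given access to the target's probabilities. For 2-CNF samplers, and even for 2-XOR samplers, we give a tester that draws $O(\log^4 n)$ samples. Neither guarantee is possible for Horn samplers.

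## 1 INTRODUCTION

Many practical samplers for combinatorial spaces come without a proof that their output has the intended distribution. Testing them from ordinary samples takes a number of samples exponential in $n$. The grey-box method of Chakraborty and Meel (2019) avoids this cost by running the sampler on a more constrained formula, which yields samples from a conditional distribution.

Weighted distributions have remained expensive to test. For fixed accuracy, the CNF tester Barbarik2 draws $\widetilde O(\mathsf{tilt}^2)$ samples (Meel et al., 2020), and Barbarik3 draws $\widetilde O(n)$ (Pote and Meel, 2022). Both condition on pairs of assignments, a method that needs $\widetilde\Omega(\sqrt n)$ samples (Narayanan, 2020).

Banerjee et al. (2023) identified a further obstacle: a sampler for a fragment of CNF can be conditioned only on sets that the fragment defines. Horn formulas cannot isolate an arbitrary pair. Their Horn tester Flash therefore conditions on triples, and draws $\widetilde O(\mathsf{tilt}^3)$ samples. Since every fragment imposes its own restriction, their work raises a general question: *how does the constraint language of a sampler determine the cost of testing it?*

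We answer this question for all Boolean constraint languages (Theorem 4.2). In the table, the accuracy is fixed, the weights are arbitrary, and a language belongs to the first row that applies.

| Language | Example | Lower bound | Upper bound |
|---|---|---|---|
| 0-valid or 1-valid | monotone CNF | $\Omega(2^{n/2})$ | $O(2^{n/2})$ |
| Horn or dual Horn | Horn | $\Omega(\sqrt n)$ | $O(n^2)$ |
| bijunctive | 2-CNF, 2-XOR | $\Omega(\sqrt{\log n/\log\log n})$ | $O(\log^4 n)$ |
| all others | XOR, CNF, NAE-SAT | $\Omega(1)$ | $O(1)$ |

The main work lies in the last two upper bounds. To our knowledge, the last row gives the first polynomial-time tester for weighted CNF samplers whose sample complexity depends on neither $n$ nor the tilt. Pote and Meel (2022) asked for a tester more sample-efficient than Barbarik3. Ours goes below the lower bound for pair conditioning, and it also estimates the distance.

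The third row improves exponentially on the $\widetilde O(\sqrt n)$ bound that pair conditioning gives for 2-CNF. It also shows that polylogarithmic testing is possible exactly when the language can express $x\ne y$.

**Organization of the Paper:** Section 2 gives the definitions and discusses earlier work. Section 3 presents the two algorithms and their guarantees. Section 4 states the lower bounds and derives the classification. The remaining proofs are in Appendices A–E.

## 2 PRELIMINARIES

Let $\Omega=\{0,1\}^n$ with $n\ge2$, and let $\bar x$ be the bitwise complement of $x$. For a distribution $p$ and a set $X$ with $p(X)>0$, we write $p_X$ for $p$ conditioned on $X$.

**Definition 2.1** ($\Gamma$-set). A *constraint language* $\Gamma$ is a finite set of non-empty Boolean relations. A *$\Gamma$-formula* is a conjunction, possibly empty, of constraints from $\Gamma$ and equalities between variables. Its variables are the sampling set $x_1,\dots,x_n$ and any number of auxiliary variables. The projection of its witnesses onto the sampling set is a *$\Gamma$-set*.

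With auxiliary variables, general CNF, Horn and XOR formulas define the same sets as their width-three versions, so this definition covers them.

**Definition 2.2** (Target and queries). An instance is a satisfiable $\Gamma$-formula $\varphi$ with a weight function $wt:\Omega\to(0,1)$. The *target* $q$ is the distribution proportional to $wt$ on the $\Gamma$-set of $\varphi$. The sampler's actual output distribution is $p$.

To *query* a $\Gamma$-set $X$, the tester conjoins a formula for $X$ to $\varphi$ and draws one sample. We assume *subquery consistency*: if $p(X)>0$, the answer is a fresh sample from $p_X$. If $p(X)=0$, the answer is arbitrary.

We write $r(X)=p(X)/q(X)$ and $r(x)=r(\{x\})$.

**Definition 2.3** (Tester). The sampler is *$\varepsilon$-close* if $(1-\varepsilon)q(x)\le p(x)\le(1+\varepsilon)q(x)$ for all $x$. It is *$\eta$-far* if $\|p-q\|_1\ge\eta$. A tester knows $q$, and must accept close samplers and reject far ones, each with probability at least $2/3$. We denote by $Q_\Gamma(n)$ the least number of queries that suffices for every instance with $n$ sampling variables.

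Repetition reduces the error probability to $\delta$ at a further factor of $O(\log(1/\delta))$.

**Definition 2.4** (Schaefer's classes). $\Gamma$ is *0-valid* (*1-valid*) if each of its relations contains the all-zero (all-one) tuple. It is *Horn*, *dual Horn* or *bijunctive* if each relation is closed under coordinatewise AND, OR or ternary majority, respectively. The bijunctive relations are those defined by 2-CNF formulas.

Each of these five properties passes from $\Gamma$ to all $\Gamma$-sets. The following standard lemma gives the converse information that we need.

**Lemma 2.5.** *Let $\Gamma$ be neither 0-valid nor 1-valid.*

1. *If $\Gamma$ is Horn or dual Horn, it defines $x=0$ and $x=1$.*
2. *If $\Gamma$ is neither Horn nor dual Horn, it defines $x\neq y$.*
3. *If $\Gamma$ is not Horn, dual Horn or bijunctive, it also defines $x_1\oplus x_2\oplus x_3\oplus x_4=0$.*

**Definition 2.6** (Bridge and route). Let $C,C'$ be $\Gamma$-sets of positive $q$-mass. A *bridge* between them is a finite list of tuples $(X_j,A_j,A'_j,w_j)$. Here $X_j$ is a $\Gamma$-set, $A_j\subseteq X_j\cap C$ and $A'_j\subseteq X_j\cap C'$ are arbitrary sets, and the weights $w_j\ge0$ satisfy, for every $y$,
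$$\sum_{j:\,y\in A_j}w_j\le\frac1{q(C)},\qquad \sum_{j:\,y\in A'_j}w_j\le\frac1{q(C')}.\tag{1}$$
The *flow* of the bridge under $p$ is
$$F_p=\sum_j w_j\frac{p(A_j)\,p(A'_j)}{p(X_j)},$$
with $0/0=0$. Its *strength* is $F_q$.

A *route* to $x$ is a sequence $\Omega=C_0,C_1,\dots,C_k=\{x\}$ with a bridge of strength $s_j>0$ between $C_{j-1}$ and $C_j$ for each $j$. Its *length* is $k$ and its *resistance* is $\sum_j1/s_j$.

**Related works:** Conditional sampling is due to Chakraborty et al. (2016) and Canonne et al. (2015). With unrestricted conditioning, a constant number of queries suffices for identity testing (Canonne et al., 2015; Falahatgar et al., 2015), and $\widetilde O(1/\zeta^4)$ queries suffice for distance estimation (Narayanan, 2020). Those algorithms use sets that may require exponentially large CNF formulas and need not be definable in a given fragment.

With pair conditioning, identity testing at $\varepsilon=0$ takes $\widetilde\Theta(\sqrt n)$ queries (Narayanan, 2020). With subcube conditioning, uniformity testing takes $\widetilde\Theta(\sqrt n)$ queries (Canonne et al., 2021). There are also subcube algorithms using $\widetilde O(n)$ queries for testing at $\varepsilon=0$ (Adar et al., 2024) and $\widetilde O(n^2)$ for distance estimation (Bhattacharyya et al., 2024). A polynomial upper bound for Horn samplers is thus already known.

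Our classification follows the pattern of Schaefer (1978). Chen et al. (2016) classify languages for a different testing problem, in which one queries the entries of a single assignment.

We borrow several ideas.

- Comparing an element with a random set appears in Falahatgar et al. (2015) and Adar et al. (2025). Random parity constraints are a standard tool in sampling (Gomes et al., 2006).
- Obtaining a ratio of masses from forward and backward transition probabilities goes back to Bennett (1976) and Chib and Jeliazkov (2001).
- The variance bound for a product of estimates is that of Dyer and Frieze (1991), used for samplers by Kumar et al. (2023).
- Bucketing by probability is from Batu et al. (2001). Our telescoping of entropy resembles that of Raghavendra and Tan (2012).
- Our lower bounds embed the perturbations of Paninski (2008) and Canonne et al. (2015).

## 3 TESTERS FOR CONSTRAINED SAMPLERS

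Both algorithms estimate $r(x)$ at a few random points. HashEst does this in one step, using parity constraints. BridgeTest multiplies ratios along a route. The subroutines Leave, Enter and Cross are defined in Section 3.1.

> **Algorithm 1: HashEst$(\zeta)$**
>
> Set $m=\lceil(200/\zeta)^2\rceil$. Repeat steps 1–5 $m$ times.
>
> 1. Query $\Omega$ to obtain $x$.
> 2. If $q(x)<\zeta2^{-n}/25$, record $\hat\rho=0$ and end this round.
> 3. Set $k=\lfloor\log_2(1/q(x))\rfloor$ and $\lambda=2^{-k}$.
> 4. Run each of Leave$(x,k)$ and Enter$(x,k)$ $m$ times. Let $\hat a$ and $\hat b$ be their success frequencies.
> 5. Set $\hat u=q(x)(\lambda+\hat a)/\lambda$ and record $\hat\rho=\hat u/\max(\hat u,\hat b)$.
>
> Return twice the average of $1-\hat\rho$.

> **Algorithm 2: BridgeTest$(\eta)$**, given routes of resistance at most $R$ to some points
>
> Set $m=\lceil cR/\eta^3\rceil$, where $c$ is a large absolute constant. Repeat steps 1–4 $\lceil24/\eta\rceil$ times.
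>
> 1. Draw $x\sim q$. If $x$ has no route, end this round.
> 2. For each bridge $j$ of the route, run Cross $m$ times from $C_{j-1}$ and $m$ times from $C_j$. Let $\hat a_j$ and $\hat b_j$ be the success frequencies.
> 3. If $\min(\hat a_j,\hat b_j)<s_j/4$ for some $j$, return REJECT.
> 4. If $\prod_j\hat a_j/\hat b_j<1-\eta/6$, return REJECT.
>
> Return ACCEPT.

### 3.1 High Level Description of the Subroutines

**Leave and Enter:** Choose $v_1,\dots,v_k$ independently and uniformly among the even-weight vectors of $\mathbb F_2^n$, and set
$$H=\{y: v_i\cdot(y\oplus x)=0\text{ for all }i\}.$$
Leave queries a fresh $H$ and succeeds if the answer is outside $\{x,\bar x\}$.

Enter first queries $\Omega$ to obtain $y$. It succeeds if $y=x$ and fails if $y=\bar x$. Otherwise it draws $H$ conditioned on $y\in H$, by choosing the $v_i$ orthogonal to $x\oplus y$. It then queries $H$ and succeeds if the answer is $x$.

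The two success probabilities determine $p(x)$ exactly. We use only even-weight vectors because some languages, such as NAE-SAT, cannot separate $x$ from $\bar x$.

**Cross:** To cross a bridge from $C$, query $C$ to obtain $y$. Choose index $j$ with probability $q(C)\,w_j\,\mathbf 1[y\in A_j]$, and fail with the remaining probability. This is well defined by (1). Then query $X_j$, and succeed if the answer lies in $A'_j$. Crossing from $C'$ is symmetric.

If $p(C)>0$, crossing from $C$ succeeds with probability
$$\sum_j\frac{p(A_j)}{p(C)}\,q(C)w_j\,\frac{p(A'_j)}{p(X_j)}=\frac{F_p}{r(C)}.\tag{2}$$
When $F_p>0$, the ratio of the two success probabilities is therefore $r(C')/r(C)$.

**Construction of routes:** Fixing one coordinate at a time gives a route of length $n$, on which a rare value produces a weak bridge. Disequality constraints let us repair both defects.

- We strengthen the bridge at a rare value by comparing it with the rare values of other coordinates. This can fail when rare values tend to occur together. A potential function shows that such failures affect little mass.
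- We shorten the route by comparing pairs. Two subcubes in which $\log q$ is similarly distributed have a strong bridge, however different their masses are. Along a random path, this distribution changes substantially only $O(\log n)$ times in expectation.

### 3.2 Correctness of the Testers

**Theorem 3.1.** *Suppose $\Gamma$ defines $x\neq y$ and $x_1\oplus x_2\oplus x_3\oplus x_4=0$, and let $\zeta\in(0,1)$. HashEst makes $O(1/\zeta^4)$ queries and, with probability at least $2/3$, returns $\|p-q\|_1$ within $\pm\zeta$. It uses $q$ only by evaluating it at $O(1/\zeta^2)$ points. Its formulas and its remaining running time are polynomial in $n$ and $1/\zeta$.*

An $\varepsilon$-close sampler has $\|p-q\|_1\le\varepsilon$. Taking $\zeta=(\eta-\varepsilon)/3$ thus gives a tester with $O((\eta-\varepsilon)^{-4})$ queries for every $\varepsilon<\eta$.

In the next two theorems, $\eta\in(0,2]$ and $0\le\varepsilon\le\eta/9$.

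**Theorem 3.2.** *Suppose a set of $q$-mass at least $1-\eta/8$ has routes of length at most $\ell$ and resistance at most $R$. With these routes, BridgeTest is a correct tester and makes $O(\ell R/\eta^4)$ queries.*

**Theorem 3.3.**

1. *If $\Gamma$ defines $x\ne y$, there is a tester with $O(\eta^{-7}\log^3n\,\log(n/\eta))$ queries. Each query consists of $O(n)$ equalities and disequalities.*
2. *If $\Gamma$ defines $x=0$ and $x=1$, there is a tester with $O(n^2/\eta^5)$ queries.*

## 4 LOWER BOUNDS AND THE CLASSIFICATION

The lower bounds use a target with one point of mass about $1/2$. A query containing that point is no more useful than a few ordinary samples. In each of Schaefer's classes above, a query that avoids the point can contain almost none of the other relevant points.

**Theorem 4.1.** *Let $\eta\le1/4$. The following hold even for $\varepsilon=0$ and for query formulas of unlimited size.*

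1. *If $\Gamma$ is 0-valid or 1-valid, then $Q_\Gamma(n)=\Omega(2^{n/2})$.*
2. *If $\Gamma$ is Horn or dual Horn, then $Q_\Gamma(n)=\Omega(\sqrt n)$.*
3. *If $\Gamma$ is bijunctive, then $Q_\Gamma(n)=\Omega(\sqrt{\log n/\log\log n})$.*

*For the full Horn and 2-CNF languages, the bounds hold already for log-linear weights.*

**Theorem 4.2** (Classification). *Fix $0<\eta\le1/4$ and $0\le\varepsilon\le\eta/9$, and let $\Gamma$ be any Boolean constraint language.*

1. *If $\Gamma$ is 0-valid or 1-valid, then $Q_\Gamma(n)=\Theta(2^{n/2})$.*
2. *Otherwise, if $\Gamma$ is Horn or dual Horn, then $Q_\Gamma(n)=n^{\Theta(1)}$.*
3. *Otherwise, if $\Gamma$ is bijunctive, then $Q_\Gamma(n)=(\log n)^{\Theta(1)}$.*
4. *Otherwise, $Q_\Gamma(n)=\Theta(1)$.*

*More precisely, the bounds in the table of Section 1 hold.*

*Proof.* Theorem 4.1 gives the first three lower bounds, and the fourth is trivial. The upper bound in case 1 needs no conditioning (Lemma A.1). In cases 2, 3 and 4, Lemma 2.5 supplies the hypotheses of Theorems 3.3(2), 3.3(1) and 3.1, respectively. ∎

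**Conclusion:** Weighted samplers can be tested at constant cost exactly when their language lies outside the five classes of Definition 2.4. Polylogarithmic cost is attainable exactly when the language defines $x\ne y$, which Horn formulas do not.

**Limitations:** We do not determine the exponents in cases 2 and 3. For BridgeTest we bound the number and size of the queries, but not the time needed to compute routes from $q$. Its completeness, like its soundness, uses subquery consistency (for HashEst, see Remark B.3). The lower bounds concern testers that add constraints and leave the weights unchanged. We have not implemented the algorithms.

## A EXTENDED PRELIMINARIES

*Proof of Lemma 2.5.* A *polymorphism* of $\Gamma$ is a Boolean operation under which every relation of $\Gamma$ is closed. The polymorphisms form a clone, that is, they include the projections and are closed under composition. We use two classical results.

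- A non-empty relation is a $\Gamma$-set if and only if it is closed under every polymorphism of $\Gamma$ (Geiger, 1968).
- The clones containing none of $0,1,\wedge,\vee$ are $\mathsf I_2,\mathsf N_2,\mathsf L_2,\mathsf L_3,\mathsf D_2,\mathsf D_1,\mathsf D$ (Post, 1941; notation of Böhler et al., 2003). All consist of self-dual operations. The first four consist of affine operations, and the last three contain majority.

Since $\Gamma$ is neither 0-valid nor 1-valid, no polymorphism is constant. In case 1, negation is not a polymorphism, because together with $\wedge$ or $\vee$ it generates a constant. Every polymorphism therefore satisfies $f(x,\dots,x)=x$, and so preserves $\{0\}$ and $\{1\}$.

In case 2, all polymorphisms are self-dual, and so preserve $\neq$. In case 3 they are also affine, and so preserve $x_1\oplus x_2\oplus x_3\oplus x_4=0$. ∎

**Lemma A.1.** *For $\eta\le1$ and $\varepsilon\le\eta/9$, there is a tester with $O(2^{n/2}/\eta^2)$ unconditioned samples.*

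*Proof.* We use the statistic of Acharya et al. (2015). Let $N=2^n$, and let $p',q'$ be the equal mixtures of $p,q$ with the uniform distribution. Put $\chi=\sum_x(p'(x)-q'(x))^2/q'(x)$. Closeness gives $\chi\le\eta^2/81$. Farness gives $\chi\ge\|p'-q'\|_1^2\ge\eta^2/4$.

Draw a Poisson$(m)$ number of samples from $p'$, and let $N_x$ count the occurrences of $x$. The statistic
$$Z=\sum_x\frac{(N_x-mq'(x))^2-N_x}{m^2q'(x)}$$
has mean $\chi$. Since $q'\ge1/(2N)$, we have $\sum_x(p'/q')^2\le2N(1+\chi)$. Hence
$$\operatorname{Var}Z=\sum_x\left(\frac{2p'^2}{m^2q'^2}+\frac{4p'(p'-q')^2}{mq'^2}\right)\le\frac{4N(1+\chi)}{m^2}+\frac{4\chi\sqrt{2N(1+\chi)}}m.$$
For $m=c\sqrt N/\eta^2$ this is $O((\chi+\eta^2)^2/c)$. For large $c$, Chebyshev's inequality shows that the threshold $\eta^2/8$ decides correctly with probability at least $0.9$. Stopping after $20m$ samples loses at most $0.05$ more. ∎

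## B CORRECTNESS OF HashEst

Fix a point $x$ that reaches step 3, so that $p(x)>0$ and $q(x)\le\lambda<2q(x)$. Let $a$ and $b$ be the success probabilities of Leave and Enter, and set
$$u=q(x)(\lambda+a)/\lambda,\qquad D=\max(u,b).$$
Let $P=\{x,\bar x\}$ and $\pi=p(x)/p(P)$. Let $L$ be the union of all other complementary pairs whose $p$-mass is at most $p(P)$, and let $\Lambda=p(P)+p(L)$.

**Lemma B.1.** $u/b=q(x)/p(x)$.

**Lemma B.2.** $D\ge\pi\Lambda/8$.

We first derive the theorem from these lemmas.

*Proof of Theorem 3.1.* Let $\rho(x)=\min(1,q(x)/p(x))$. Then
$$\|p-q\|_1=2\,\mathbb E_{x\sim p}[1-\rho(x)],$$
and Lemma B.1 gives $\rho=u/D$. With $\hat D=\max(\hat u,\hat b)>0$,
$$|\hat\rho-\rho|\le\frac{|\hat u-u|}D+\frac{\hat u}{\hat D}\cdot\frac{|\hat D-D|}D\le\frac{2|\hat u-u|+|\hat b-b|}{D}.$$
Both $\hat u$ and $\hat b$ are unbiased, with variance at most $D/m$. By Lemma B.2, for fixed $x$,
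$$\mathbb E|\hat\rho-\rho|\le\frac3{\sqrt{mD}}\le\frac{3\sqrt8}{\sqrt{m\pi\Lambda}}.$$

Now let $x\sim p$. Given $P$, the mean of $\pi^{-1/2}$ is at most $\max_t(\sqrt t+\sqrt{1-t})=\sqrt2$. The quantity $\Lambda$ depends only on $P$ and satisfies $\Pr[\Lambda\le t]\le t$, so $\mathbb E\Lambda^{-1/2}\le2$. The points that reach step 3 therefore contribute at most $24/\sqrt m$ to $\mathbb E|\hat\rho-\rho|$. The points discarded in step 2 contribute at most their total $q$-mass, which is at most $\zeta/25$.

Averaging the exact values $\rho$ over $m$ points has mean absolute error at most $1/(2\sqrt m)$. The output thus has mean absolute error at most
$$2\left(\frac{24.5}{\sqrt m}+\frac\zeta{25}\right)\le\frac\zeta3.$$
Markov's inequality gives the claimed accuracy.

There are at most $m(1+3m)$ queries. Each set $H$ is given by at most $n+\log_2(25/\zeta)$ parity equations of even length. The four-variable relation replaces three variables of an equation by one auxiliary variable, and repeating this leaves an equality or a disequality. Each equation therefore has a $\Gamma$-formula of size $O(n)$. ∎

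*Proof of Lemma B.1.* Each $v_i$ is a uniform linear functional on $\mathbb F_2^n$ modulo the all-one vector. Hence $P\subseteq H$, and each $y\notin P$ lies in $H$ with probability $\lambda$. We have $a=\mathbb E[p(H\setminus P)/p(H)]$, and so
$$b=p(x)+\sum_{y\notin P}\frac{p(y)}\lambda\,\mathbb E\left[\mathbf 1[y\in H]\,\frac{p(x)}{p(H)}\right]=p(x)\,\frac{\lambda+a}\lambda.\qquad∎$$

*Proof of Lemma B.2.* After translation by $x$, distinct pairs other than $P$ become distinct non-zero vectors of the quotient space. Any two such vectors are linearly independent over $\mathbb F_2$. These pairs therefore lie in $H$ pairwise independently.

Thus $Z=p(H\cap L)/p(P)$ is a sum of pairwise independent variables in $[0,1]$. With $v=\lambda/p(x)$, its mean is $z=v\pi p(L)\le v$, and $\mathbb EZ^2\le z+z^2$. By Cauchy–Schwarz,
$$z^2\le\mathbb E\left[\frac Z{1+Z}\right]\mathbb E[Z(1+Z)]\le a\,(2z+z^2).$$
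So $a\ge z/(2+z)$. Using the formula for $b$,
$$a+b=p(x)+a\left(1+\frac1v\right)\ge\pi p(P)+\pi p(L)\,\frac{1+v}{2+z}\ge\frac{\pi\Lambda}2.$$
Finally, $u\ge a/2$ gives $D\ge(u+b)/2\ge(a+b)/4$. ∎

**Remark B.3.** HashEst also has a completeness guarantee without subquery consistency, as Flash does. Suppose the sampler is $\varepsilon$-close on every formula, with $\varepsilon\le1/3$. Let $u_0=b_0$ be the values for the ideal sampler. Then $u\ge(1-\varepsilon)u_0$ and $b\le(1+\varepsilon)^2b_0$, so $u/D\ge1-3\varepsilon$. The error terms above grow by a factor of at most $(1+\varepsilon)/\sqrt{1-\varepsilon}<2$. The output is therefore at most $6\varepsilon+2\zeta$ with probability at least $2/3$.

## C CORRECTNESS OF BridgeTest

This appendix proves Theorem 3.2. Fix a route to $x$, and let $a_j,b_j$ be the success probabilities estimated in step 2.

**Lemma C.1.** *Suppose $p(C_j)>0$ and $a_j,b_j\ge s_j/8$ for all $j$. Then $\prod_j\hat a_j/\hat b_j$ lies in $(1\pm\eta/20)\,r(x)$, except with probability $O(\eta/c)$.*

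*Proof.* By (2), $\prod_ja_j/b_j=r(x)$. By independence, $\prod_j\hat a_j$ has mean $\prod_ja_j$. Its variance divided by its squared mean is at most
$$\prod_j\left(1+\frac1{ma_j}\right)-1\le e^{8R/m}-1\le\frac{16R}m.$$
The same holds for $\prod_j\hat b_j$. By Chebyshev's inequality, both products are within a factor $1\pm\eta/50$ of their means, except with probability $O(R/(m\eta^2))=O(\eta/c)$. Their ratio is then within the stated range. ∎

### C.1 Completeness

Let the sampler be $\varepsilon$-close. Since $\varepsilon\le2/9$, equation (2) gives
$$a_j,b_j\ge\left(\frac{1-\varepsilon}{1+\varepsilon}\right)^2s_j\ge\frac{s_j}3.$$
By Chebyshev's inequality, each estimate is below $s_j/4$ with probability at most $48/(ms_j)$. Step 3 thus rejects with probability at most $96R/m$.

By Lemma C.1, except with probability $O(\eta/c)$, the product in step 4 is at least
$$(1-\eta/9)(1-\eta/20)>1-\eta/6.$$
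A union bound over the $O(1/\eta)$ rounds bounds the rejection probability by $O(1/c)$, which is below $1/3$ for large $c$.

### C.2 Soundness

Let the sampler be $\eta$-far. Then $\mathbb E_{x\sim q}\max(0,1-r(x))\ge\eta/2$, so $r(x)\le1-\eta/4$ with probability at least $\eta/4$. The points that satisfy this inequality and have a route carry mass at least $\eta/8$. One of them is drawn with probability at least $1-e^{-3}$. In that round there are three cases.

1. Some $p(C_j)$ is zero. For the first such $j$ we have $a_j=0$, and step 3 rejects.
2. All $p(C_j)$ are positive, but some $a_j$ or $b_j$ is below $s_j/8$. By Chebyshev's inequality, its estimate reaches $s_j/4$ with probability at most $8/(ms_j)\le8R/m$. Otherwise step 3 rejects.
3. Lemma C.1 applies. Except with probability $O(\eta/c)$, the product is at most $(1-\eta/4)(1+\eta/20)<1-\eta/6$, and the round rejects.

For large $c$, the tester rejects with probability at least $2/3$.

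### C.3 Sample Complexity

A crossing takes at most two queries. The total is at most $4\ell m\lceil24/\eta\rceil=O(\ell R/\eta^4)$. This completes the proof of Theorem 3.2. ∎

## D CONSTRUCTION OF THE ROUTES

If $C'\subseteq C$, the single tuple $(C',C',C',1/q(C))$ is a bridge of strength $q(C')/q(C)$. We call it the *nested bridge*.

*Proof of Theorem 3.3(2).* Fix the coordinates of $x$ in order, and use nested bridges. For $x\sim q$, each $1/s_j$ has mean at most $2$. By Markov's inequality, the resistance is at most $16n/\eta$ with probability at least $1-\eta/8$. Apply Theorem 3.2 with $\ell=n$. ∎

### D.1 Short Routes from Disequalities

Put $d=n-1$ and $y_i=x_i\oplus x_n$ for $i\le d$. Let $\mu$ be the distribution of $y$ when $x\sim q$. Each equation $y_i=e$ or $y_i\oplus y_k=e$, with $e\in\{0,1\}$, is an equality or a disequality in $x$. We build bridges for $\mu$ from sets defined by $O(n)$ such equations. These sets include all subcubes and all pairs $\{y,y'\}$. Taking preimages gives bridges for $q$ of the same strength.

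Set
$$\gamma=\frac\eta{32},\qquad h=1+\ln n,\qquad W=\frac4\gamma\ln\frac n\gamma\ge16,\qquad\theta=\frac1{50Wh}\le\gamma.$$

A *cell* is a subcube of $\{0,1\}^d$ with positive $\mu$-mass. For a cell $C$, let $z$ be a coordinatewise majority vector of $\mu_C$, and define
$$U_i=\{y\in C:y_i\ne z_i\},\qquad\alpha_i=\mu_C(U_i),\qquad N(y)=|\{i:y_i\ne z_i\}|.$$
Put $M=M(C)=\sum_i\alpha_i$, which is the mean of $N$ in $C$. Call $C$ *crowded* if $\mathbb E_\mu[N\mid U_i]>WM$ for some $i$ with $\alpha_i>0$.

**Lemma D.1.** *If $M(C)>0$ and $C$ is not crowded, then for some $i$ with $\alpha_i>0$ there is a bridge of strength at least $\theta$ between $C$ and $U_i$.*

Build a decision tree with root $\{0,1\}^d$ as follows. A cell with $M\le\gamma$ is a leaf. Any other cell is split into a *minority child* $U_i$ and a *majority child* $C\setminus U_i$. If $C$ is crowded, $i$ is a coordinate that witnesses this. Otherwise $i$ comes from Lemma D.1.

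For $y\sim\mu$, let $C_0\supset\dots\supset C_T$ be the path of $y$ in this tree. Note that $T\le d$.

**Lemma D.2.** *The path enters the minority child of a crowded cell with probability at most $\gamma$.*

The *bucket* of a point $y$ in the support of $\mu$ is $B(y)=\lfloor\log_2(1/\mu(y))\rfloor$. Let $\nu_C$ be the distribution of $B$ under $\mu_C$, and let $d_{TV}$ denote half the $\ell_1$ distance.

**Lemma D.3.** *If two cells satisfy $d_{TV}(\nu_C,\nu_{C'})\le1/2$, there is a bridge of strength at least $1/8$ between them.*

Write $\nu_t=\nu_{C_t}$. Set $\tau_0=0$. Let $\tau_{j+1}$ be the first $t>\tau_j$ with $d_{TV}(\nu_t,\nu_{\tau_j})>1/2$, or $T$ if there is none. Let $J$ be the least $j$ with $\tau_j=T$.

**Lemma D.4.** $\Pr[J>1+2h/\gamma]\le\gamma$.

*Proof of Theorem 3.3(1).* Discard $x$ if any of the following holds.

- Its path enters the minority child of a crowded cell.
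- $J>1+2h/\gamma$.
- $y$ differs from the majority vector of its leaf.
- $q(x)<\gamma\,q(\{x,\bar x\})$.

Each event has probability at most $\gamma$. The first two bounds are Lemmas D.2 and D.4. The third holds because $\mu_C(N\ge1)\le M\le\gamma$ in a leaf. The fourth holds because each complementary pair has at most one such member. The remaining points have mass at least $1-4\gamma=1-\eta/8$.

For a remaining $x$ and each $j<J$, join $C_{\tau_j}$ to $C_{\tau_{j+1}-1}$ by Lemma D.3. Then join $C_{\tau_{j+1}-1}$ to its child $C_{\tau_{j+1}}$. For a majority child, use the nested bridge, of strength at least $1/2$. For a minority child, use Lemma D.1.

Finish with two nested bridges. The first joins $C_T$ to $\{y\}$, whose preimage is $\{x,\bar x\}$, and has strength at least $1-\gamma$. The second joins $\{x,\bar x\}$ to $\{x\}$ and has strength at least $\gamma$.

The route has length at most $\ell=4+4h/\gamma$, and every strength is at least $\theta$. By Theorem 3.2, the number of queries is
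$$O\left(\frac{\ell^2}{\theta\eta^4}\right)=O\left(\frac{\log^3n\,\log(n/\eta)}{\eta^7}\right).\qquad∎$$

### D.2 Proofs of the Lemmas

*Proof of Lemma D.1.* Renumber the coordinates so that $\alpha_1\ge\dots\ge\alpha_d$, and choose $i$ to maximize $i\alpha_i$. Since $\sum_{k\le d}1/k\le h$,
$$M/h\le i\alpha_i\le M.\tag{3}$$
If $\alpha_i\ge1/(8Wh)$, the nested bridge suffices. Otherwise,
$$\sum_{k\le i}\mu(U_k\mid U_i)\le\mathbb E[N\mid U_i]\le WM\le Wh\,i\alpha_i<\frac i8.$$
Hence at least $i/2$ indices $k\le i$ satisfy $\mu(U_k\mid U_i)\le1/4$. For each of them take the tuple
$$X_k=U_i\,\triangle\,U_k,\qquad A_k=\{y\in U_k\setminus U_i:N(y)\le4WM\},$$
$$A'_k=U_i\setminus U_k,\qquad w_k=\frac1{4WM\,\mu(C)}.$$
The set $X_k$ is an allowed query, since it equals $\{y\in C:y_i\oplus y_k\ne z_i\oplus z_k\}$.

We check (1). A point that lies in some $A_k$ lies in at most $N(y)\le4WM$ of them, which gives the first inequality. For the second, (3) gives
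$$\sum_kw_k\le\frac i{M\mu(C)}\le\frac1{\alpha_i\,\mu(C)}=\frac1{\mu(U_i)}.$$

It remains to bound the strength. Because $C$ is not crowded, Markov's inequality gives $\mu(N>4WM\mid U_k)\le1/4$. Also $\mu_C(U_i\cap U_k)\le\alpha_i/4\le\alpha_k/4$. Therefore
$$\mu_C(A_k)\ge\alpha_k/2,\qquad\mu_C(A'_k)\ge3\alpha_i/4,\qquad\mu_C(X_k)\le2\alpha_k.$$
The strength is
$$\frac1{4WM}\sum_k\frac{\mu_C(A_k)\,\mu_C(A'_k)}{\mu_C(X_k)}\ge\frac1{4WM}\cdot\frac i2\cdot\frac{3\alpha_i}{16}\ge\frac3{128Wh}\ge\theta.\qquad∎$$

*Proof of Lemma D.2.* Let $\Phi(C)=\ln(M(C)+\gamma)$, which lies between $\ln\gamma$ and $\ln n$. Fix an internal cell $C$, split at coordinate $i$, and let $C'$ be the child containing $y\sim\mu_C$.

The majority vector of $C'$ minimizes the mean Hamming distance in $C'$. So $M(C')\le\mathbb E[N\mid C']$, where $N$ is still defined from $C$. The positive random variable
$$V=\frac{\mathbb E[N\mid C']+\gamma}{M+\gamma}$$
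has mean one. Consequently
$$\Phi(C)-\mathbb E\,\Phi(C')\ge\mathbb E[-\ln V]=\mathbb E[V-1-\ln V]\ge0,$$
because $V-1-\ln V\ge0$ pointwise.

Suppose $C$ is crowded. Since $M>\gamma$, the minority child has $V\ge W/2\ge8$, and there $V-1-\ln V\ge V/2\ge W/4$. The expected drop of $\Phi$ at $C$ is thus at least $\alpha_iW/4$.

Multiply the expected drops by $\mu(C)$ and sum over all internal cells. The sum telescopes to at most $\ln(n/\gamma)$. Hence the sum of $\mu(U_i)$ over the crowded internal cells is at most $4\ln(n/\gamma)/W=\gamma$. ∎

*Proof of Lemma D.3.* For $y\in C$ and $y'\in C'$ in the same bucket $b$, put
$$\kappa(y,y')=\min(\nu_C(b),\nu_{C'}(b))\cdot\frac{\mu_C(y)}{\nu_C(b)}\cdot\frac{\mu_{C'}(y')}{\nu_{C'}(b)}.$$
The marginals of $\kappa$ are at most $\mu_C$ and $\mu_{C'}$. Its total mass is $1-d_{TV}(\nu_C,\nu_{C'})\ge1/2$.

For each such ordered pair take the tuple
$$\big(\{y,y'\},\ \{y\},\ \{y'\},\ 2^b\kappa(y,y')\big).$$
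The total weight at $y$ on the side of $C$ is at most $2^b\mu(y)/\mu(C)\le1/\mu(C)$. The other side is symmetric, so (1) holds.

Both $\mu(y)$ and $\mu(y')$ exceed $2^{-b-1}$. Therefore $\mu(y)\mu(y')/\mu(\{y,y'\})\ge2^{-b-2}$, also when $y=y'$. The strength is at least $\frac14\sum\kappa(y,y')\ge\frac18$. ∎

*Proof of Lemma D.4.* Let $\mathrm H$ denote entropy in nats. The bucket is a non-negative integer with $\mathbb EB\le\mathbb E\log_2(1/\mu(y))\le d$. Gibbs' inequality against the geometric distribution of mean $d$ gives
$$\mathrm H(\nu_0)\le\ln(d+1)+d\ln(1+1/d)\le h.$$
As $j$ grows, the cells $C_{\tau_j}$ form successively finer partitions of the support. Hence
$$\sum_j\mathbb E\,\mathrm{KL}(\nu_{\tau_{j+1}}\,\|\,\nu_{\tau_j})=\sum_j\mathbb E\big[\mathrm H(\nu_{\tau_j})-\mathrm H(\nu_{\tau_{j+1}})\big]\le h.$$
For $j\le J-2$, the two distributions are more than $1/2$ apart. By Pinsker's inequality their divergence exceeds $1/2$. So $\mathbb E\max(J-1,0)\le2h$, and Markov's inequality completes the proof. ∎

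## E PROOF OF THE LOWER BOUNDS

This appendix proves Theorem 4.1. Complementing all coordinates handles the 1-valid and dual Horn cases, so we treat the other three.

**The hard instances.** We use the all-zero point $\mathbf 0$ and $2g$ disjoint blocks $B_1,\dots,B_{2g}$ of non-zero points, called *outer points*.

1. If $\Gamma$ is 0-valid, the blocks are single points and $g=2^{n-1}-1$. Every $\Gamma$-set contains $\mathbf 0$.
2. If $\Gamma$ is Horn, the blocks are single unit vectors and $g=\lfloor n/2\rfloor$. A $\Gamma$-set with two outer points contains their AND, which is $\mathbf 0$.
3. If $\Gamma$ is bijunctive, let $K=\lceil\ln n\rceil$ and $g=\lfloor\ln n/(2\ln K)\rfloor$. Block $B_i$ consists of $K^{i-1}$ unit vectors, so fewer than $K^{2g}\le n$ are used. A $\Gamma$-set with three outer points contains their majority, which is $\mathbf 0$.

Let $q^\circ$ give mass $1/2$ to $\mathbf 0$ and spread mass $1/(4g)$ uniformly over each block. For $\sigma\in\{\pm1\}^g$, obtain $p^\circ_\sigma$ by multiplying the masses in $B_{2j-1}$ by $1+\frac23\sigma_j$ and those in $B_{2j}$ by $1-\frac23\sigma_j$. Then $\|p^\circ_\sigma-q^\circ\|_1=1/3$.

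The common support $S$ need not be a $\Gamma$-set. We therefore mix each of these distributions with the uniform distribution on $\Omega\setminus S$, giving the latter weight $\xi\le1/4$. Call the results $q$ and $p_\sigma$. The empty formula with $wt=q$ has target $q$, and every $p_\sigma$ is $1/4$-far from it.

Let $Q=Q_\Gamma(n)$. A query disjoint from $S$ has the same answer distribution in all cases. On any other query, the effect of the mixing tends to zero with $\xi$. Choosing $\xi$ small enough gives a $Q$-query algorithm whose queries all meet $S$, and which distinguishes $q^\circ$ from $p^\circ_\sigma$ with advantage at least $0.3$. We take $\sigma$ uniformly random.

**Removing the conditioning.** A query containing $\mathbf 0$ has mass at least $1/2$, so rejection sampling answers it with at most two ordinary samples in expectation. Stopping after $100Q$ samples in total changes each acceptance probability by at most $0.02$.

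A query that meets $S$ in a single outer point has a known answer. This covers all remaining queries in cases 1 and 2.

In case 3, a query may also meet $S$ in exactly two outer points. If they lie in the same block, a fair coin gives the exact answer distribution. Otherwise we answer with the point from the smaller block. Under every distribution considered, the other point has at most $5/K$ times its mass. This changes each acceptance probability by at most $5Q/K$.

**Ordinary samples.** Label each sample by $0$ if it equals $\mathbf 0$, and by $j$ if it lies in $B_{2j-1}\cup B_{2j}$. The labels have the same distribution under $q^\circ$ and under every $p^\circ_\sigma$. If no non-zero label repeats, averaging over $\sigma$ gives the samples the same conditional distribution in both cases. Among $100Q$ samples, a non-zero label repeats with probability at most $(100Q)^2/(8g)$. Therefore
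$$0.3\le0.04+\frac{(100Q)^2}{8g}+\frac{10Q}K,$$
where the last term is present only in case 3.

It follows that $Q=\Omega(\sqrt g)$ in cases 1 and 2, and $Q=\Omega(\min(\sqrt g,K))$ in case 3. These are the three stated bounds.

Finally, in cases 2 and 3 the set $S$ is defined by the clauses $\neg x_i\vee\neg x_k$ for $i\neq k$, together with $\neg x_i$ for each unused coordinate. This formula is both Horn and 2-CNF. On its witnesses, $q^\circ$ is log-linear: give $x_i=1$ the relative weight $q^\circ(e_i)/q^\circ(\mathbf 0)$, where $e_i$ is the corresponding unit vector. For these two languages no mixing is needed, which proves the last assertion of the theorem. ∎
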